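# THE EXACT ERROR EXPONENT OF MULTICLASS KOLMOGOROV-SMIRNOV PARTITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single binary decision tree is grown for $c$ classes with known distributions. At each node a pair of classes is selected, and the box is cut where the Kolmogorov-Smirnov distance between them is attained. Every pair is assumed to be at distance at least $\gamma$ within every box, up to a suitable number of cuts.

The best exponential rate at which the risk can be guaranteed to fall, uniformly in the dimension, is found for every $c$ and $\gamma$. This is done both in the depth and in the logarithm of the number of terminal nodes. A lower bound is proved against all rules for selecting pairs and terminating the tree. It is attained by an algorithm which holds one class in reserve until the end. As $\gamma\to0$ the exponent is asymptotic to $2\gamma^2/G_c$, where

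$$G_2=4,\qquad G_3=3+2\sqrt2,\qquad G_c=2c-1+\frac1{c-2}\quad(c\ge4).$$

Trees with arbitrary coordinate cuts cannot bring this constant below $2c-1$. Gelfand's (1982) selection rule, without forced cuts, is shown to have exponent zero for three classes in the plane.

## I. INTRODUCTION

This chapter poses the pair selection problem, relates it to earlier work, and lists the results.

### 1.1 Statement of the Problem and Previous Work

Friedman's [2] 2-class algorithm cuts each box at the coordinate and threshold which attain the Kolmogorov-Smirnov (K-S) distance between the within-box marginal distributions. Gelfand [1] extends it to $c$ classes by adding one step: select a pair of classes, and make Friedman's cut for that pair. With equal priors and losses he selects the most distant pair. He also terminates the tree optimally, and he proves asymptotic efficiency after adding the forced cuts of Gordon and Olshen [3].

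We ask how much can be gained by changing the selection of the pair. Suppose that a cut of distance at least $\gamma$ is always available for each pair. Such a cut need say nothing about the other $c-2$ classes, so the pairs compete for the levels of one tree. How fast can the risk be made to fall?

The closest results treat tree growing as boosting.

(1) For two classes, Kearns and Mansour [4] show that $(1/\varepsilon)^{O(1/\gamma^2)}$ nodes suffice for error $\varepsilon$. They use the advantage of a cut on the class-balanced distribution in a box, which is half its K-S distance.

(2) Takimoto and Maruoka [5] and Choromanska, Choromanski and Bojarski [6] give multiclass upper bounds. Their hypotheses concern the effect of one cut on all classes together. For example, [6] obtains a size exponent $O(\gamma^{-2}\log c)$ when a mass-weighted average separation is at least $\gamma$. Pairwise separation does not imply that condition.

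Pair selection also resembles finding a maximum from unreliable comparisons [7], [8], or a winner from duels [9], where a cost of order $c$ is familiar. Exact exponents for a fixed number of adaptive observations are harder to obtain. For best arm identification, Komiyama, Tsuchiya and Honda [10] express the exponent as a limit of optimization problems of growing dimension. We know of no earlier determination of the exponent for our problem when $c\ge3$.

Several tools are borrowed. Tilted distributions go back to Chernoff [12]. For depth, the function $C(s)$ of Chapter 2, its value at $1/2$, and the convex region of Lemma 4.2 are those of Sason [11]. Maximizing a score over a change time is Page's idea [13]. Boosting is treated as a game by Freund [14], and an adversary who steers the outcomes adaptively appears in [10].

### 1.2 Chapter-by-Chapter Summary

Chapter 2 defines a number $\Theta$ and evaluates it. Chapter 3 gives an algorithm with error exponent $1/\Theta$. Chapter 4 shows that no selection of pairs does better. It also treats arbitrary cuts and two natural selection rules. Chapter 5 records what remains open.

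### 1.3 Contributions

All results concern trees built from the class distributions, under the separation condition of Section 2.1.

(1) The optimal worst-case exponent of K-S trees is $1/\Theta$, with $\Theta$ given by (2.6), for all $c\ge2$ and $0<\gamma<1$ (Theorems 3.1 and 4.1). The dimension in the lower bound grows with the permitted size of the tree.

(2) As $\gamma\to0$, arbitrary coordinate cuts can improve this exponent by a factor of at most $1.17$ for $c=3$, and at most $1+1/((c-2)(2c-1))$ for $c\ge4$ (Theorem 4.2).

(3) Selecting the most distant pair, without forced cuts, can leave the risk at $1/3$ or more at every depth (Example 4.1). Selecting the two heaviest classes gives a strictly suboptimal exponent in depth for every $c\ge3$ (Example 4.2).

## II. THE EXPONENT

Chapter 1 described the problem informally. We now fix notation and define the quantity which solves it.

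### 2.1 Notation

Class $k$ has probability measure $\mu_k$ on $\mathbb R^d$, prior $\pi_k>0$ and loss $\ell_k>0$. The priors and losses are fixed throughout. The risk of a tree $T$ with labelled terminal nodes is

$$R(T)=\sum_{k=1}^c\ell_k\pi_k\,\mu_k\{\underline\alpha: T\text{ does not assign }\underline\alpha\text{ to class }k\}.$$

A *cut* divides a box by a half-space $\{\alpha_i<a\}$ or $\{\alpha_i\le a\}$. A box has *order* at most $H$ if it can be obtained from $\mathbb R^d$ by at most $H$ cuts. If classes $m\neq n$ have positive mass in a box $B$, their K-S distance is

$$D_{m,n}(B)=\max_V|\mu_m(V\mid B)-\mu_n(V\mid B)|,$$

where $V$ ranges over these half-spaces. A maximizer is a *K-S cut* for the pair. The classes are *$\gamma$-separated to order $H$* if $D_{m,n}(B)\ge\gamma$ for every box of order at most $H$ and every pair with positive mass in it.

A *K-S tree* is a tree in which every cut is a K-S cut for some pair. The pairs, the labels and the termination may be chosen in any way, with full knowledge of the measures.

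We treat two measures of complexity $|T|$ together. Let $h(z)$ be the binary entropy in bits.

| Case | Complexity of $T$ | Cost $v(z)$ |
|---|---|---|
| depth | largest number of cuts on a path | $1$ |
| size | $\log_2$ of the number of terminal nodes | $h(z)$ |

Statements apply to both cases unless one is named. In both, $v$ is concave, $v(z)=v(1-z)$, and $4z(1-z)\le v(z)\le1$. Unmarked logarithms are natural.

### 2.2 Tests

For $z,f\in(0,1)$ the relative entropy is

$$I(z,f)=z\log\frac zf+(1-z)\log\frac{1-z}{1-f}=\int_z^f\frac{u-z}{u(1-u)}\,du.\tag{2.1}$$

It is jointly convex, increases as $f$ moves away from $z$, and is at least $2(z-f)^2$. For $0<s<1$ the log-sum inequality gives

$$\min_z\,[sI(z,f)+(1-s)I(z,g)]=-\log\big(f^sg^{1-s}+(1-f)^s(1-g)^{1-s}\big),\tag{2.2}$$

with the minimum strictly between $f$ and $g$ when $f\ne g$.

A *test* is a triple $0<f<z<g<1$ with $g-f=\gamma$. The *balanced test* is $(f_0,\frac12,g_0)$, where $f_0=(1-\gamma)/2$ and $g_0=(1+\gamma)/2$. Put

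$$K=I(\tfrac12,f_0)=I(\tfrac12,g_0)=-\tfrac12\log(1-\gamma^2),\qquad I_0=I(f_0,g_0),\qquad v_0=v(f_0),$$

$$C(s)=\inf_{\text{tests}}\frac{sI(z,f)+(1-s)I(z,g)}{v(z)},\qquad 0\le s\le1.\tag{2.3}$$

Writing $f=\sin^2a$ and $g=\sin^2b$, we have $g-f=\sin(b-a)\sin(a+b)$. Hence

$$-\log\Big(\sqrt{fg}+\sqrt{(1-f)(1-g)}\Big)=-\log\cos(b-a)\ge K\quad\text{if }|f-g|\ge\gamma.\tag{2.4}$$

Equality holds only for $\{f,g\}=\{f_0,g_0\}$.

**Lemma 2.1**

(1) $C(s)=C(1-s)$, $C(\frac12)=K$, and for $s\ge\frac12$

$$2K(1-s)\le C(s)\le\min\{K,\ (1-s)I_0/v_0\}.$$

(2) For all $f,z,g\in(0,1)$ with $|f-g|\ge\gamma$,

$$sI(z,f)+(1-s)I(z,g)\ge C(s)v(z).$$

(3) We have

$$2\gamma^2s(1-s)\le C(s)\le\frac{2\gamma^2s(1-s)}{(1-\gamma^2)^2}.\tag{2.5}$$

(4) For fixed $s\in(0,1)$, $C(s)$ is left continuous in $\gamma$.

**Proof**

(1) Symmetry follows from the map $(f,z,g)\mapsto(1-g,1-z,1-f)$. The balanced test gives $C\le K$, while (2.2), (2.4) and $v\le1$ give $C(\frac12)\ge K$. As an infimum of nonnegative affine functions, $C$ is concave and nonnegative, which gives the lower bound. For the remaining upper bound let $z\downarrow f_0$ in $(f_0,z,g_0)$.

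(2) By reflection assume $f<g$. If $z$ lies outside $[f,g]$, move the nearer endpoint to $z$. Then move the endpoints toward $z$ until the gap is $\gamma$. Neither entropy increases, and the result is a test or a limit of tests.

(3) The numerator in (2.3) is at least $2s(z-f)^2+2(1-s)(g-z)^2\ge2\gamma^2s(1-s)$. For the upper bound use $(f_0,\ sf_0+(1-s)g_0,\ g_0)$. Both $4u(1-u)$ in (2.1) and $v(z)$ are then at least $1-\gamma^2$.

(4) By (2), $C(s)$ is nondecreasing in $\gamma$. Fix one test of gap $\gamma''>\gamma$, with numerator $N''$. Take any test of gap $\gamma'<\gamma$, with numerator $N$ and cost $v$. Give the fixed test weight $\rho=(\gamma-\gamma')/(\gamma''-\gamma')$ and average the two. The result has gap $\gamma$, so convexity of $I$ and concavity of $v$ give

$$(1-\rho)N+\rho N''\ge C(s)(1-\rho)v.$$

Since $N\ge2\gamma'^2s(1-s)$, we get $N/v\ge C(s)/(1+O(\rho))$ uniformly as $\gamma'\uparrow\gamma$. ∎

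### 2.3 Definition and Evaluation of the Exponent

Let

$$\Theta=\inf_{1/2\le s<1}\ \max\left\{\frac{c-1}{2K}+\frac{1-s}{C(s)},\ \ \frac{s+(c-1)(1-s)}{C(s)}\right\},\tag{2.6}$$

$$\Theta_0=\frac{c-1}{2K}+\frac{v_0}{I_0}.\tag{2.7}$$

**Theorem 2.1**

(1) $\Theta_0\le\Theta\le c/(2K)$. The second inequality is strict exactly when $c\ge3$.

(2) With $G_2=4$, $G_3=3+2\sqrt2$ and $G_c=2c-1+1/(c-2)$ for $c\ge4$,

$$(1-\gamma^2)^2\,\frac{G_c}{2\gamma^2}\le\Theta\le\frac{G_c}{2\gamma^2}.$$

**Proof**

(1) The first inequality follows from Lemma 2.1(1), and the second from taking $s=\frac12$. For $c=2$ the second entry of (2.6) is $1/C(s)\ge1/K$, so equality holds.

Let $c\ge3$. It suffices to treat depth, since $C$ is at least as large for size. For depth, $C(s)$ is the minimum over $f\in[0,1-\gamma]$ of the right side $\phi(f,s)$ of (2.2), with $g=f+\gamma$. By (2.4) and compactness, the minimizers tend to $f_0$ as $s\to\frac12$. By symmetry, $\partial\phi/\partial s$ vanishes at $(f_0,\frac12)$. Thus $C(s)=K-o(s-\frac12)$. The numerators $1-s$ and $s+(c-1)(1-s)$ decrease linearly. Both entries of (2.6) are therefore below $c/(2K)$ for $s$ slightly above $\frac12$.

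(2) By (2.5), applied also to $K=C(\frac12)$, it suffices to show that

$$G_c=\inf_{1/2\le s<1}\max\left\{2(c-1)+\frac1s,\ \ \frac1{1-s}+\frac{c-1}s\right\}.$$

The first entry decreases in $s$. The second is convex, with minimum $(1+\sqrt{c-1})^2$ at $s/(1-s)=\sqrt{c-1}$. The second minus the first equals

$$\frac{(2s-1)\big((c-1)s-(c-2)\big)}{s(1-s)}.$$

For $c=2,3$ the second entry dominates throughout, which gives $G_2$ and $G_3$. For $c\ge4$ the entries cross at $s/(1-s)=c-2\ge\sqrt{c-1}$. The infimum is attained there and equals $2(c-1)+(c-1)/(c-2)$. ∎

## III. TREE GENERATION

With $\Theta$ defined, we give a selection rule whose risk falls like $\exp(-|T|/\Theta)$. Class $c$ is held in reserve. Among the other classes, the two with the least evidence against them are selected. The reserve enters when only one of them survives.

### 3.1 The Reserve Algorithm

Fix $s\in[\frac12,1)$, $\delta\in(0,1)$ and a threshold $L>0$. Let $K'$ and $C'$ be $K$ and $C(s)$ for the gap $\gamma'=(1-\delta)\gamma$. Put

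$$\beta=\frac1{2K'},\qquad p=\frac s{C'},\qquad q=\frac{1-s}{C'},\qquad M=\log\frac2\delta,$$

$$\Theta'=\max\{(c-1)\beta+q,\ \ p+(c-1)q\}.$$

Lemma 2.1(1) gives $q\le\beta$. Let $\kappa=0$ for depth and $\kappa=C'/\log2$ for size.

Suppose a K-S cut divides $B$ into $B^0$ and $B^1$. Let $k$ be either class of the selected pair, and $k'$ the other. Put

$$P_k(i)=\mu_k(B^i\mid B),\qquad\tilde P_k(i)=(1-\delta)P_k(i)+\delta/2.$$

Define probability vectors on $\{0,1\}$ by

$$Z_k^0\propto(\tilde P_k\tilde P_{k'})^{1/2},\qquad Z_k^+\propto\big(\tilde P_k^{\,s}\tilde P_{k'}^{\,1-s}\big)^{1/(1+\kappa)},\qquad Z_k^-=Z_{k'}^+.$$

On passing to $B^i$, class $k$ receives the three increments

$$\lambda_k^*=\log\big(Z_k^*(i)/\tilde P_k(i)\big)\le M,\qquad *\in\{0,+,-\}.$$

Classes outside the pair receive zero increments. Index the steps of a path by $l$. After $j$ steps, class $k$ has the two scores

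$$A_k(j)=\sum_{l\le j}\lambda^0_{k,l},\qquad W_k(j)=\max_{0\le\tau\le j,\ *\in\{+,-\}}\Big[A_k(\tau)+\sum_{\tau<l\le j}\lambda^*_{k,l}\Big].\tag{3.1}$$

All classes are live at the root.

**Reserve Algorithm** (at a node with box $B$)

```
discard every live class k with W_k ≥ L or μ_k(B) = 0
if (at most one class is live)
    {B is terminal; label it with the live class, if there is one}
else
    {if (at least two of classes 1,...,c-1 are live)
         {select the two of these with smallest A_k}
     else
         {select the two live classes}
     make a K-S cut for the selected pair
     update the scores and apply the algorithm to each daughter}
end
```

Ties, and labels of nodes with no live class, are settled arbitrarily.

One step raises $W_k$ by at most $M$, and a discarded class is never selected again. Thus, at every node,

$$A_k\le W_k\le L':=L+M.\tag{3.2}$$

### 3.2 Performance

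**Lemma 3.1**

Suppose the cut has distance at least $\gamma$. Let $\chi_k=1$ for depth, and $\chi_k=-\log_2Z_k^+(i)$ for size. For either outcome $i$,

$$\beta(\lambda_k^0+\lambda_{k'}^0)\ge1,\qquad p\lambda_k^++q\lambda_{k'}^-\ge\chi_k.\tag{3.3}$$

**Proof**

The smoothed probabilities differ by at least $\gamma'$, so the first inequality is (2.4).

Write $Z=Z_k^+$ and $z=Z(1)$. By the definition of $Z$, the quantity

$$s\lambda_k^++(1-s)\lambda_{k'}^-+\kappa\log Z(i)$$

does not depend on $i$. It therefore equals its mean under $Z$, namely

$$sI(z,\tilde P_k(1))+(1-s)I(z,\tilde P_{k'}(1))-\kappa h(z)\log2.$$

By Lemma 2.1(2), this is at least $C'$ for depth and at least $0$ for size. Divide by $C'$. ∎

**Lemma 3.2**

Finitely many contenders start with score $0$. At each step the two with smallest scores are selected, and each receives an increment of at most $M$, where $M\ge0$. Increments may be negative. Contenders may be removed between steps, and then keep their scores.

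If $w$ is a contender at step $\tau$ and is not selected, then after that step $A_w\ge0$, and $A_k\le A_w+M$ for every $k$, removed or not.

**Proof**

At least three contenders are present at each step $l\le\tau$. Let $a_l$ be the third smallest of their scores before step $l$. After the step, only the two selected contenders can be below $a_l$. Hence $0=a_1\le\dots\le a_\tau$.

A contender selected at step $l$ ends that step with score at most $a_l+M$. So every score is at most $a_\tau+M$, whereas $A_w\ge a_\tau$. ∎

**Theorem 3.1**

Let $\varepsilon>0$, and let $t$ be large enough in terms of $c,\gamma,\varepsilon$. If the classes are $\gamma$-separated to order $2t$, the reserve algorithm with suitable parameters generates a K-S tree with $|T|\le t$ in which every class has error probability at most

$$\exp(-t/\Theta+\varepsilon t).$$

**Proof**

Put $\Lambda=t-\log_2(2ct)$, and choose $L$ so that

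$$\Theta'L'+c\beta M=\Lambda.\tag{3.4}$$

By (3.2) and (3.3), a node at depth $j$ satisfies

$$j\le\beta\sum_kA_k(j)\le c\beta L'\le\frac{ct}{c-1}\le2t.$$

By induction on depth, every box generated has order at most $2t$, and Lemma 3.1 applies at every cut.

*Complexity.* Consider a terminal node at depth $j\ge1$. Let $w<c$ be a class selected at step $j$. Let $\tau$ be the last step at which $w$ was not selected, with $\tau=0$ if there is none. Write $A_k$ for $A_k(\tau)$.

If $\tau\ge1$, at least three of classes $1,\dots,c-1$ were live up to step $\tau$. The reserve was therefore not used, and Lemma 3.2 gives

$$A_c=0,\qquad0\le A_w\le L',\qquad A_k\le A_w+M.$$

The same relations hold if $\tau=0$.

Let $X=\tau+\sum_{\tau<l\le j}\chi_{w,l}$. Apply the first inequality of (3.3) up to step $\tau$, and the second, with $k=w$, afterwards. Using (3.1), (3.2) and $0\le q\le\beta$,

$$\begin{aligned}
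X&\le\beta\sum_kA_k+p(L'-A_w)+q\sum_{k\ne w}(L'-A_k)\\
&\le\big(p+(c-1)q\big)L'+\big[\beta-p+(c-2)(\beta-q)\big]A_w+c\beta M.
\end{aligned}$$

The last expression is affine in $A_w$. Apart from the term $c\beta M$, it equals $(p+(c-1)q)L'$ at $A_w=0$ and $((c-1)\beta+q)L'$ at $A_w=L'$. Thus $X\le\Lambda$.

For depth, $X=j$, so $|T|\le t$.

For size, define a random walk down the tree for each $\tau<2t$ and $w<c$. It uses $Z_w^+$ at steps after $\tau$ at which $w$ is selected, and a fair coin at all other steps. Each terminal node has probability $2^{-X}\ge2^{-\Lambda}$ under one of these walks. There are therefore at most $2ct\,2^\Lambda=2^t$ terminal nodes.

*Error.* Draw a vector from $\mu_k$. Almost surely it meets no box of zero $\mu_k$ mass. It is then misclassified only if $W_k$ reaches $L$.

Extend its path to $2t$ steps with zero increments. Given the past, each $\exp(\lambda_k^*)$ has mean at most $1/(1-\delta)$, since $P_k\le\tilde P_k/(1-\delta)$. The increments of a discarded class vanish, so an error implies $W_k(2t)\ge L$. Apply Markov's inequality to the exponential of each sum in (3.1). The error probability is at most

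$$2(2t+1)(1-\delta)^{-2t}\exp(-L).$$

By (3.4), $L=t/\Theta'-O(\log t)$. Choose $s$ nearly optimal in (2.6), and then $\delta$ small. By Lemma 2.1(4), $\Theta'$ is then as close to $\Theta$ as desired. ∎

## IV. LOWER BOUNDS

Chapter 3 showed that the exponent $1/\Theta$ can be attained. Here we show that K-S trees cannot exceed it. The risk is first reduced to a deterministic game. A strategy for this game is then built into a single classification problem. Arbitrary cuts and two particular selection rules are treated last.

### 4.1 Change of Measure

**Lemma 4.1**

Let $|T|\le t$. At each nonterminal node let $P_k$ be the within-box probability of daughter 1 for class $k$, and let a number $z$ be given. Suppose all these numbers lie in $[\eta,1-\eta]$, where $\eta>0$.

Suppose also that on every path from the root with $\sum v(z)\le t+t^{3/4}$, at least two classes satisfy $\sum I(z,P_k)\le L$. Then, for $t$ large in terms of $c$ and $\eta$,

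$$R(T)\ge\tfrac12\min_k(\ell_k\pi_k)\exp(-L-t^{2/3}).$$

**Proof**

Let $Q$ be the law of the walk which moves to daughter 1 with probability $z$. Stop it at a terminal node or after $\lceil2t/v(\eta)\rceil$ steps, and let $B$ be the node reached. The quantities

$$\log\frac{Q(B)}{\mu_k(B)}-\sum I(z,P_k)\quad(k=1,\dots,c),\qquad-\log_2Q(B)-\sum h(z)$$

are sums of $O(t)$ bounded martingale differences. By Chebyshev's inequality, with probability $1-o(1)$ all of them are at most $t^{2/3}$ in absolute value.

For depth, $B$ is terminal and $\sum v(z)\le t$.

For size, $B$ has at most $2^t$ possible values, so $Q(B)\ge2^{-t-2}$ with probability at least $3/4$. When both events occur, $\sum v(z)\le t+2+t^{2/3}\le t+t^{3/4}$. The step limit was then not reached, so $B$ is terminal.

In either case, on terminal nodes of total $Q$-probability at least $\frac12$, two classes satisfy $\mu_k(B)\ge Q(B)\exp(-L-t^{2/3})$. At least one of the two is misclassified on $B$. Sum over these nodes. ∎

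### 4.2 The Budget Game

Fix $\theta$ with $(c-1)/(2K)<\theta<\Theta$. Such numbers exist by Theorem 2.1(1). Put

$$u(r)=\theta-\frac{(c-1)(1-r)}{2K}>0,\qquad0\le r\le1.$$

**Lemma 4.2**

There are $r\in[0,1]$ and a test $(f,z,g)$ such that

$$I(z,f)<x\,v(z),\qquad I(z,g)<y\,v(z),\tag{4.1}$$

where

$$x=\frac r{u(r)},\qquad y=\frac{1+(c-2)r}{u(r)}.\tag{4.2}$$

**Proof**

Let $U$ be the set of all $(x,y)$ which satisfy (4.1) for some test. It is open and is preserved when either coordinate increases.

It is also convex. Consider a combination of two points of $U$ with weights $a_1,a_2$. Average their tests with weights proportional to $a_1/v(z_1)$ and $a_2/v(z_2)$. Convexity of $I$ and concavity of $v$ give (4.1) for the combination.

The points (4.2) form the segment from $(0,1/u(0))$ to $(1,c-1)/\theta$. Suppose it misses $U$. Then a line separates the two sets. Its normal is nonnegative, and the second endpoint has positive coordinates. After scaling, there are $p,q\ge0$ with $px+qy\ge1$ on $U$ and $px+qy\le1$ on the segment. The endpoints give

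$$\frac{c-1}{2K}+q\le\theta,\qquad p+(c-1)q\le\theta.\tag{4.3}$$

Put $s=p/(p+q)$. The inequality on $U$ gives $(p+q)C(s)\ge1$. Since $C(1)=0$ and $C\le K$, we have $s<1$ and $p+q\ge1/K$. Also $q<1/(2K)$, because $\theta<c/(2K)$. Thus $s>\frac12$.

Finally, $s/C(s)\le p$ and $(1-s)/C(s)\le q$. Then (4.3) gives $\Theta\le\theta$, a contradiction. ∎

Call this the *biased test*. Since $C(\frac12)=K$, we have $x+y\ge2K$. Put

$$\sigma=\frac x{x+y}=\frac r{1+(c-1)r}\le\frac1c.$$

Each class starts with budget $b_k=L>0$. Let $S=\sum_kb_k$. At each step an arbitrary pair is named. Let $k_1$ and $k_2$ be the classes with the largest and second largest budgets, with ties broken by index. The reply is as follows.

(1) If $k_2$ is in the pair and $b_{k_2}<\sigma S$, use the biased test. Assign $f$ to $k_2$ and charge it $x\,v(z)$. Assign $g$ to the other class and charge it $y\,v(z)$.

(2) Otherwise use the balanced test. Assign $f_0$ to the class of lower index and $g_0$ to the other, and charge each $K$.

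Charges are subtracted from the budgets, which may become negative. The *cost* of a step is $v(z)$ for the test used. For the balanced test this is $1$.

**Lemma 4.3**

After any sequence of steps of total cost at most $\theta L$, at least two classes have been charged at most $L+K$.

**Proof**

We first show that $S\ge0$. When the biased test is used,

$$S\le L+(c-1)b_{k_2}<L+(c-1)\sigma S,$$

so $S<S_0:=(1+(c-1)r)L$. Define the increasing function

$$\psi(S)=\frac{\min(S,S_0)}{x+y}+\frac{\max(S-S_0,0)}{2K}.$$

Its slope is at most $1/(2K)$, so a balanced step lowers it by at most $1$. A biased step starts below $S_0$ and lowers it by exactly $v(z)$. Initially

$$\psi(cL)=u(r)L+\frac{(c-1)(1-r)L}{2K}=\theta L.$$

Hence $\psi(S)\ge0$, and so $S\ge0$, throughout the sequence.

Let $\Delta_k=b_k-\sigma S$. Then $\sum_k\Delta_k=(1-c\sigma)S\ge0$. We claim that at least two classes always have $\Delta_k\ge-K$. Initially every $\Delta_k\ge0$. A balanced step lowers each $\Delta_k$ by at most $K$, and does not lower it for a class outside the pair. There are three cases.

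(a) $\Delta_{k_2}\ge0$. The step is balanced, and $k_1,k_2$ both satisfy the claim afterwards.

(b) $-K\le\Delta_{k_2}<0$, and $k_2$ is outside the pair. The step is balanced and does not lower $\Delta_{k_2}$. Before the step $\Delta_{k_1}\ge0$, since the sum is nonnegative. Both classes satisfy the claim afterwards.

(c) $-K\le\Delta_{k_2}<0$, and $k_2$ is in the pair. The step is biased, and $\Delta_{k_2}$ is unchanged because $x=\sigma(x+y)$. The sum is still nonnegative, so some other class has $\Delta_k>0$ afterwards.

This proves the claim. The two classes have $b_k\ge\sigma S-K\ge-K$. ∎

### 4.3 The Lower Bound for K-S Trees

We use the following *product problem* of order $H$. For each pair $m<n$ it has $H+1$ binary coordinates. Their means are $f_0$ in class $m$, $g_0$ in class $n$, and $\frac12$ in the other classes. All coordinates are independent in each class. A box of order at most $H$ leaves one coordinate of each pair unconstrained, so the classes are $\gamma$-separated to order $H$.

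**Theorem 4.1**

Let $\varepsilon>0$ and let $t$ be large enough. For every $H$ there are $c$ measures on some cube $\{0,1\}^d$, $\gamma$-separated to order $H$, such that every K-S tree with $|T|\le t$ has

$$R(T)\ge\exp(-t/\Theta-\varepsilon t).$$

**Proof**

We may assume $H\ge2^t$. Every tree with $|T|\le t$ then has depth less than $H$. Play the budget game with $L=(t+t^{3/4})/\theta$.

*Construction.* A *history* is a sequence $\omega=((e_1,i_1),\dots,(e_j,i_j))$ of pairs $e_l$ and bits $i_l$. Its length is $|\omega|=j$. For $|\omega|<H$ and a pair $e$, let $(f,z,g)$ be the reply to $e$ after the pairs $e_1,\dots,e_j$. Put $\epsilon_j=(j+1)/H^2$ and

$$a_k(\omega,e)=\begin{cases}f&\text{if }k\text{ is assigned }f,\\ g+\epsilon_{|\omega|}&\text{if }k\text{ is assigned }g,\\ z&\text{if }k\notin e.\end{cases}$$

Only two tests occur. For large $t$, all these numbers and both values of $z$ lie in $[\eta,1-\eta]$, with $\eta>0$ independent of $t$ and $H$.

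There is one binary coordinate $\alpha_{\omega,e}$ for each $(\omega,e)$. Define boxes recursively by

$$B_\emptyset=\{0,1\}^d,\qquad B_{\omega(e,i)}=B_\omega\cap\{\alpha_{\omega,e}=i\}.$$

To sample class $k$, take independent uniform variables $Y_{\omega,e}$ on $[0,1]$, and proceed in order of increasing $|\omega|$. If the vector lies in $B_\omega$, set $\alpha_{\omega,e}=1$ exactly when $Y_{\omega,e}\le a_k(\omega,e)$. Otherwise set $\alpha_{\omega,e}=1$ exactly when $Y_{\omega,e}\le z$.

Finally, append the coordinates of the product problem, independently within each class. They ensure separation to order $H$.

*The K-S cuts.* We claim that in $B_\xi$, for $|\xi|<H$, the only K-S cut for the pair $\{m,n\}$ is the cut on $\alpha_{\xi,\{m,n\}}$. Its distance is $\gamma+\epsilon_{|\xi|}$.

The appended coordinates have distance at most $\gamma$. The coordinates which define $B_\xi$ are constant on it. Consider any other coordinate $\alpha_{\omega,e}$.

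The events $B_\xi$ and $B_\omega$ depend only on the uniform variables along their own histories, and $Y_{\omega,e}$ is not among them. Hence

$$\mu_k(\alpha_{\omega,e}=1\mid B_\xi)=z+(a_k-z)\,\mu_k(B_\omega\mid B_\xi).\tag{4.4}$$

Moreover, since $f<z<g$,

$$|a_m-z|+|a_n-z|\le\gamma+\epsilon_{|\omega|},\tag{4.5}$$

with equality only for $e=\{m,n\}$. This settles the case $\omega=\xi$. It also settles the case in which $\omega$ is a proper prefix of $\xi$, because $\epsilon_j$ increases strictly.

Suppose $\omega$ is not a prefix of $\xi$. Let $\omega'$ be their longest common prefix, and let $(e',i')$ be the next entry of $\omega$. If $\xi$ continues with $(e',1-i')$, the two boxes are disjoint. Otherwise $\alpha_{\omega',e'}$ is not a defining coordinate of $B_\xi$, and by (4.4) its conditional mean lies in $[\eta,1-\eta]$. In both cases $\mu_k(B_\omega\mid B_\xi)\le1-\eta$ for all $k$. By (4.4) and (4.5), the distance is at most $(1-\eta)(\gamma+1/H)$, which is less than $\gamma$ for large $t$. This proves the claim.

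*The risk.* By the claim, every node of a K-S tree with $|T|\le t$ is some $B_\omega$, and every path is a play of the budget game. Attach to each cut the number $z$ of its test.

By (4.1), $I(z,a_k)$ exceeds the charge to class $k$ by at most $O(1/H)$. A path has fewer than $H$ steps. By Lemma 4.3, on every path of cost at most $t+t^{3/4}$, two classes have $\sum I(z,a_k)\le L+O(1)$.

Lemma 4.1 gives $R(T)\ge\exp(-t/\theta-o(t))$, uniformly in $H$. Take $\theta$ close to $\Theta$. ∎

Theorems 3.1 and 4.1 together show that the optimal exponent is exactly $1/\Theta$.

### 4.4 Arbitrary Cuts

The next bound allows any splitting criterion, forced cuts, and global optimization of the tree.

**Theorem 4.2**

Let $\varepsilon>0$ and let $t$ be large enough. On the product problem of any order, every tree with $|T|\le t$ has

$$R(T)\ge\exp(-t/\Theta_0-\varepsilon t).$$

**Proof**

Delete cuts which leave one daughter empty. Every remaining cut uses a coordinate not yet used on its path.

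Give each class the budget $L=(t+t^{3/4})/\Theta_0$, and charge it $I(z,P_k)$ at each step. While the second largest budget is positive, take $z=\frac12$. Such a step costs $1$ and charges $K$ to each of two classes. On a path which stays in this phase, two budgets remain at least $-K$.

When the phase ends, fix the classes $k_1,k_2$ with the two largest budgets. We have $b_{k_2}\ge-K$, and all budgets other than $b=b_{k_1}\le L$ are nonpositive. The phase has therefore taken at least $(cL-b)/(2K)$ steps.

From then on take $z=P_{k_2}$. Each step costs at least $v_0$, charges nothing to $k_2$, and charges at most $I_0$ to $k_1$. By Lemma 2.1(1), $v_0/I_0\le1/(2K)$. If a path of total cost at most $\Theta_0L$ has $j$ such steps, then

$$v_0j\le\Theta_0L-\frac{cL-b}{2K}=\frac{v_0L}{I_0}-\frac{L-b}{2K}\le\frac{v_0b}{I_0}.$$

Thus $jI_0\le b$, and both $k_1$ and $k_2$ are charged at most $L+K$ in all. Apply Lemma 4.1. ∎

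As $\gamma\to0$ we have $2K\sim\gamma^2$, $I_0\sim2\gamma^2$ and $v_0\to1$. Hence $\Theta_0\sim(2c-1)/(2\gamma^2)$. Comparison with Theorem 2.1(2) gives the factors stated in Section 1.3.

### 4.5 Two Natural Selection Rules

In this section $\ell_k\pi_k=1/c$. Gelfand's rule [1, (2.25)-(2.27)], which is then equivalent to [1, (2.32)-(2.35)], selects the pair with largest $D_{m,n}(B)$.

**Example 4.1** (the most distant pair)

There are three classes on $[0,1]^2$, with continuous marginal distribution functions and $\frac1{1200}$-separated to every order, for which this rule has risk at least $1/3$ under every termination.

For $0<a\le\frac12$, let $\nu_a$ be the law of a number whose binary digits are independent and equal $0$ with probability $a$. Thus $\nu_{1/2}$ is uniform. We need two estimates.

First, the K-S distance $D$ between $\nu_a$ and $\nu_{1/2}$ within any nondegenerate subinterval of $[0,1]$ is at least $(\frac12-a)/12$. Indeed, up to endpoints the interval contains a dyadic interval $J$ of at least a quarter of its length. Let $u\ge\frac14$ and $u'$ be the conditional masses of $J$ under $\nu_{1/2}$ and $\nu_a$. Considering $J$ and its left half gives $|u-u'|\le2D$ and $|u/2-au'|\le2D$. Hence $(\frac12-a)u\le3D$.

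Second, let $\rho$ be the K-S distance on all of $[0,1]$. Self-similarity on the two halves gives $\rho\le(1-a)\rho+\frac12-a$. Hence $\rho\le(\frac12-a)/a$.

Now take

$$\mu_1=\nu_{1/2}\times\nu_{1/2},\qquad\mu_2=\nu_{1/2}\times\nu_{0.49},\qquad\mu_3=\nu_{1/4}\times\nu_{1/2}.$$

In every box of positive mass, class 3 is at distance at least $1/48$ from the others on coordinate 1. Classes 1 and 2 are at distance at least $1/1200$ on coordinate 2.

In a strip of full height, every distance on coordinate 2 is at most $1/49$. By induction, the rule never cuts coordinate 2. Since $\mu_1$ and $\mu_2$ agree on all such strips, their error probabilities sum to at least $1$. ∎

On the same problem, Theorem 3.1 drives the risk to zero exponentially in the depth. The example does not conflict with the efficiency theorems of [1], which use forced cuts.

**Example 4.2** (the two heaviest classes)

Let $c\ge3$, and select the two classes with largest $\mu_k(B)$. On the product problem of order $H\ge t$, the resulting tree of depth $t$ has

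$$R(T)\ge\exp(-2Kt/c-o(t))\tag{4.6}$$

under every labelling and termination. By Theorem 2.1(1), $2K/c<1/\Theta$.

To prove (4.6), follow a fair-coin path $B_0,B_1,\dots,B_t$, and put $A_k(j)=\log(2^{-j}/\mu_k(B_j))$. Each K-S cut uses a fresh coordinate belonging to the selected pair. The two scores of that pair change by $-\log(1+\gamma)$ and $-\log(1-\gamma)$, in random order. Thus $\sum_kA_k(j)=2Kj$, and each selected score has drift $K$. By Kolmogorov's inequality, with probability $1-o(1)$ every score stays within $t^{2/3}$ of its accumulated drift.

Apply Lemma 3.2 to all $c$ classes, with $M=-\log(1-\gamma)$. Let $\tau$ be the last step at which class $k$ is not selected, or $0$ if there is none. Then $A_k(\tau)\ge2K\tau/c-M$, and so

$$A_k(t)\ge\frac{2K\tau}c+K(t-\tau)-M-2t^{2/3}\ge\frac{2Kt}c-o(t).$$

The scores sum to $2Kt$, so each is also at most $2Kt/c+o(t)$. On a fraction $1-o(1)$ of the $2^t$ nodes, every class therefore has mass at least $2^{-t}\exp(-2Kt/c-o(t))$. This gives (4.6). An earlier termination amounts to a particular labelling of these nodes. ∎

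## V. CONCLUSIONS AND SUGGESTIONS FOR FURTHER WORK

We close with the consequences for multiclass partitioning and the questions left open.

### 5.1 Conclusions

Under pairwise separation, the best worst-case exponent of a K-S tree is $1/\Theta$. For two classes this is $K$. For $c\ge3$ it is smaller than $K$ by a factor strictly between $(c-1)/2$ and $c/2$, and no termination method can recover the loss.

The selection of the pair matters even though every pair has a useful cut. The most distant pair can occupy the whole tree, and the heaviest pair gives a suboptimal exponent in depth. Holding one class in reserve is optimal.

### 5.2 Suggestions for Further Work

For trees with arbitrary cuts, we have only placed the optimal exponent between $1/\Theta$ and $1/\Theta_0$. For three classes and small $\gamma$, the corresponding constant lies between $5$ and $3+2\sqrt2$.

The problem in Theorem 4.1 has very high dimension, and the exponent in a fixed dimension may be larger. We have also not treated the error of estimating K-S cuts from a training sample.

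## GLOSSARY OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $D_{m,n}(B)$ | within-box K-S distance between classes $m$ and $n$ |
| $v(z)$ | cost of a step: $1$ for depth, $h(z)$ for size |
| $I(z,f)$ | binary relative entropy |
| $K$ | 2-class exponent, $-\frac12\log(1-\gamma^2)$ |
| $C(s)$ | least weighted relative entropy per unit cost |
| $1/\Theta$ | optimal exponent of K-S trees |
| $1/\Theta_0$ | upper bound on the exponent of arbitrary trees |
| $G_c$ | limit of $2\gamma^2\Theta$ as $\gamma\to0$ |
| $A_k$, $W_k$ | scores used to select and to discard class $k$ |
| $b_k$, $S$ | budget of class $k$, and total budget |
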